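\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\def\X{{\mathcal X}}
\def\Y{{\mathcal Y}}
\def\D{{\mathcal D}}
\def\W{{\mathcal W}}
\def\E{{\mathbb E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\KL}{\mathrm{KL}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Multiclass Boosting: \\ The Price of Shallow Hints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study multiclass boosting under the better-than-random-guess (BRG) condition of Brukhim, Daniely, Mansour and Moran, in which the weak learner receives a list of candidate labels as a hint. For edge $\gamma$, their booster builds hints recursively to depth $\tilde O(1/\gamma)$ and makes $\tilde O(1/\gamma^3)$ oracle calls, for any number of classes.

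We determine how far these two bounds can be improved. For every depth $r\ge2$, we find the optimal number of calls up to a universal constant factor. When $2\log\log(1/\gamma)\le r\le\gamma^{-1/3}$, reaching error $\epsilon$ takes $\Theta\big((r\gamma)^{-3}\ln(1/\epsilon)\big)$ calls. Thus the exponent $3$ is optimal at polylogarithmic depth, and depth $\Theta(\gamma^{-1/3})$ is necessary and sufficient to match the oracle complexity of binary boosting. The lower bound allows arbitrary hints, arbitrary aggregation rules, fully adaptive reweighting, and any sample size.
\end{abstract}

\section{Introduction}

Boosting turns a learner that is slightly better than random guessing into an accurate one. With two labels its cost is well understood: for a weak learner with edge $\gamma$, reaching error $\epsilon$ takes $\Theta(\gamma^{-2}\ln(1/\epsilon))$ calls \cite{Freund95,SF12}. The resulting predictor is also flat. On a test point, all the weak hypotheses are evaluated side by side, and then they vote.

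With more labels, beating a uniformly random guess is not enough for boosting. Brukhim, Daniely, Mansour and Moran \cite{BDMM23} overcame this by giving the weak learner a \emph{hint}, a list of $k$ labels for each point. Their BRG condition asks for accuracy $1/k+\gamma$ whenever the lists contain the true labels. They showed that such a learner can be boosted with $\tilde O(1/\gamma^3)$ calls, however many classes there are.

\paragraph{The depth of a hint.}
Hints introduce a resource that binary boosting does not need. A hint is computed from earlier weak hypotheses, and a hypothesis trained with a hint may consult that hint when it predicts. The final predictor is therefore a circuit whose gates are weak hypotheses. Its \emph{depth} is the length of the longest chain of hypotheses that must be evaluated one after another on a test point. The booster of \cite{BDMM23} removes one label per layer and has depth $\tilde O(1/\gamma)$. Compared with binary boosting it pays twice, in calls and in depth. We show that no booster avoids both costs, and we find the exact rate of exchange between them.

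\paragraph{A cubic trade-off.}
The following calculation is a guide to the result. Suppose that $n$ candidate labels remain at a test point. Using all of them as a hint lets one layer increase $1/n$ by about $\gamma$, so $r$ layers cheaply reach $n\approx1/(r\gamma)$. From there on, the weak learner can satisfy a long hint merely by giving up a random $1/r$ fraction of the candidates in each layer. Only hints with $O(r)$ labels are likely to miss this fraction and force the learner to favor the true label. Such a hint contains the true label with probability $O(r/n)$, and then reveals $O(r\gamma^2)$ bits about it. This suggests that $n/(r\gamma)^2\approx(r\gamma)^{-3}$ calls are needed.

\subsection{Main result}

This work makes two contributions.
\begin{enumerate}
\item \textbf{A lower bound for every depth.} We construct a BRG learner that forces every shallow booster to make many calls (Theorem \ref{thm:lower}). It keeps no memory between calls and is not told the depth of its hints.
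\item \textbf{A matching booster.} We give an efficient algorithm that attains this bound at every depth, up to a universal constant factor (Theorem \ref{thm:upper}).
\end{enumerate}

Throughout, $\Y=[K]$ with $K\ge2$, the edge satisfies $0<\gamma\le1/12$, and $\log$ has base $2$. A \emph{$k$-list function} $\mu$ assigns to each $x\in\X$ a set of at most $k$ labels.\footnote{In \cite{BDMM23} lists are $k$-tuples. The difference is immaterial: our booster can pad its lists, and our hard learner ignores order and repetitions.} It \emph{covers} $(x,y)$ if $y\in\mu(x)$. We write $\err_\D(h)=\Pr_{(x,y)\sim\D}[h(x)\ne y]$.

\begin{definition}[BRG condition \cite{BDMM23}]\label{def:brg}
A possibly randomized learning rule $\W$ is a $\gamma$-BRG learner for $\mathcal H\subseteq\Y^\X$ if the following holds for every $\mathcal H$-realizable distribution $p$, every $k\ge2$, every $k$-list function $\mu$ and every $\delta\in(0,1)$. Given $\mu$ and $m_0(\delta)$ i.i.d.\ examples from $p$, with probability at least $1-\delta$ it returns $h:\X\to\Y$ such that
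\begin{equation}\label{eq:brg}
\Pr_{(x,y)\sim p}[h(x)=y]\ \ge\ \Big(\frac1k+\gamma\Big)\Pr_{(x,y)\sim p}[y\in\mu(x)].
\end{equation}
\end{definition}

\begin{definition}[Booster of depth $r$]\label{def:booster}
A booster receives a training set of $m$ examples and makes $T\ge1$ calls to $\W$. In call $t$ it passes a sequence of training examples and a hint
\[
\mu_t(x)=\phi_t\big(x,(h_u(x))_{u\in\Pi_t}\big),\qquad \Pi_t\subseteq[t-1],
\]
and receives a hypothesis $h_t$. It outputs $\bar H(x)=\psi(x,h_1(x),\dots,h_T(x))$. The examples passed, the sets $\Pi_t$, and the functions $\phi_t,\psi$ may depend arbitrarily on the booster's coins, the training set, and the values of earlier hypotheses on the training set.

The depth of call $t$ is $d_t=1+\max_{u\in\Pi_t}d_u$, where $\max\emptyset=0$. The booster has depth $r$ if $d_t\le r$ for all $t$, whatever responses it receives.
\end{definition}

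Notice that depth restricts only how hints are evaluated. Training may be fully sequential. For example, AdaBoost has depth $1$. We now state our main result. For an integer $r\ge2$, let
\begin{equation}\label{eq:F}
s=\max\Big\{1,\ r-\log\log\frac1\gamma\Big\},\qquad
F(r,\gamma)=\frac1{\gamma^2}+\frac1{s^3}\Big(\frac1\gamma\Big)^{3+\frac{1}{2^{r-1}-1}}.
\end{equation}

\begin{theorem}[\textbf{Depth versus calls} (Informal)]\label{thm:main}
Let $r\ge2$, $\epsilon\le1/64$ and $K\ge\gamma^{-3/2}$. The least number of calls with which a booster of depth $r$ can boost every $\gamma$-BRG learner to error $\epsilon$ is
\[
\Theta\big(F(r,\gamma)\ln(1/\epsilon)\big),
\]
where the implied constants are universal. The upper bound holds for every $K$.
\end{theorem}

Some values of $F$, up to constant factors, are as follows.
\begin{center}
\begin{tabular}{lccccc}
\toprule
Depth $r$ & $2$ & $3$ & $\lceil\log\log\frac1\gamma\rceil$ & $2\log\log\frac1\gamma\le r\le\gamma^{-1/3}$ & $r\ge\gamma^{-1/3}$\\
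\midrule
$F(r,\gamma)$ & $\gamma^{-4}$ & $\gamma^{-10/3}$ & $\gamma^{-3}$ & $(r\gamma)^{-3}$ & $\gamma^{-2}$\\
\bottomrule
\end{tabular}
\end{center}
In words, the depth in \cite{BDMM23} can be cut to $\log\log(1/\gamma)$ without additional calls. However, saving a factor $g$ in calls, for $g$ above a large constant, requires depth $\Omega(g^{1/3})$. At depth $1$, no bound independent of the number of classes is possible (Corollary \ref{cor:one}).

\subsection{Related work}

Other weak learning conditions for multiclass boosting, based on cost matrices or on a known base class, are studied in \cite{MS13,BHMMS21}. The list boosting results of \cite{BDMM23} were extended to general losses in \cite{Dice}, and the sample complexity of list learning was sharpened in \cite{Pab26}. To the best of our knowledge, the only previous lower bound on the number of calls to a BRG learner is the binary bound $\Omega(\gamma^{-2}\ln(1/\epsilon))$ of Freund \cite{Freund95}; see also \cite[Chapter 13]{SF12}. We borrow from that argument the idea of a learner that is correct on heavy points and independently noisy elsewhere. Like that bound, ours concerns black-box boosters, and does not rule out savings for special classes of weak hypotheses.

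Work on parallel boosting \cite{KL24,LWY24,CHL24} limits the rounds of adaptivity in \emph{training}, which are unrestricted here. Karbasi and Larsen \cite{KL24} use nested random subsets of the domain, one per round, and a learner that answers from the first adequate level. We adapt this pattern to subsets of labels.

The exponent $1/(2^{r-1}-1)$ and the $\log\log$ threshold are familiar from finding a maximum by comparisons in few rounds \cite{Val75,HH80}. The last phase of our booster combines that schedule with the all-pairs filter tree of \cite{BLR09}, and spreads its error budget geometrically, as in \cite{BMP19}. The polynomial part of our trade-off has a different source, namely hints with more than two labels. By contrast, in best-item identification from winner feedback under the Plackett--Luce model, larger subsets do not improve the worst-case sample complexity \cite{SG19}.

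\section{Warmup: hiding the label of a single point}\label{sec:warmup}

We first describe how the weak learner answers at one point. A \emph{chain} is a sequence of integers
\[
K\ge n_0\ge n_1\ge\dots\ge n_r\ge2,\qquad n_1\le1/\gamma .
\]
Given a chain, draw a \emph{state} $\sigma=(A_1,\dots,A_r,y)$ as follows. Let $A_0=[n_0]$, let $A_j$ be a uniformly random $n_j$-subset of $A_{j-1}$, and let the true label $y$ be uniform in $A_r$.

At level $j$, the learner would like to answer a list $L\subseteq\Y$ with a random element of $L\cap A_j$. This reveals nothing about $y$ beyond the set $A_j$, but it may not be accurate enough. Write $u=|L\cap A_j|$ and $v=|L\cap A_{j-1}|$. We call $L$ \emph{tight} at level $j$ if
\[
u\ge2\qquad\text{and}\qquad \frac1u<\frac1v+3\gamma ,
\]
and we set $\lambda_j(L,\sigma)=u\cdot\one[L\text{ is tight at level }j\text{ and }y\in L]$. We use two answer distributions.
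\begin{itemize}
\item The \emph{blind answer} $Q_j(\cdot\mid L,\sigma)$ is uniform on $A_1$ with probability $\gamma$, and uniform on $L\cap A_j$ otherwise. If $L\cap A_j=\emptyset$, it is uniform on $A_1$.
\item The \emph{valid answer} $P_j(\cdot\mid L,\sigma)$ is the same, except when $\lambda_j(L,\sigma)>0$. In that case the uniform distribution $U$ on $L\cap A_j$ is replaced by $(1-6\gamma)U+6\gamma\delta_y$, where $\delta_y$ is the point mass at $y$.
\end{itemize}
Valid answers have the required edge, and $\lambda_j$ controls their distance from blind ones. Proofs that are not given in the main text appear in the appendix.

\begin{lemma}[Valid answers]\label{lem:answers}
For every state $\sigma$, level $j$, integer $k\ge2$ and list $L$ with $|L|\le k$,
\[
P_j(y\mid L,\sigma)\ge\Big(\frac1k+\gamma\Big)\one[y\in L]+\gamma^2,\qquad
\KL\big(Q_j(\cdot\mid L,\sigma)\,\big\|\,P_j(\cdot\mid L,\sigma)\big)\le72\gamma^2\lambda_j(L,\sigma).
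\]
\end{lemma}

Define the \emph{leakage} of level $j$ as the maximum of $\E[\lambda_j(L,\sigma)\mid A_1,\dots,A_{j-1}]$ over all fixed lists $L$ and all values of $A_1,\dots,A_{j-1}$. The leakage of a chain is the largest leakage of its levels. The next lemma shows that a list chosen without knowledge of $A_j$ leaks little, whatever its length.

\begin{lemma}[Leakage of one level]\label{lem:leak}
If $\frac1{n_j}-\frac1{n_{j-1}}\ge200\gamma$, then level $j$ has leakage at most $\frac{2240\,n_j}{(n_{j-1}-n_j)^2}$.
\end{lemma}

To keep the leakage at $O(1/M)$, we should therefore take $n_{j-1}\approx n_j+\sqrt{Mn_j}$. Starting from $n_r=2$, this recurrence reaches $M$ in about $\log\log M$ steps and then grows quadratically. These two stages produce the two regimes of Theorem \ref{thm:main}.

\section{Lower bound results}\label{sec:lower}

The following theorem is the formal lower bound of Theorem \ref{thm:main}.

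\begin{theorem}[Lower bound]\label{thm:lower}
There is a universal constant $c>0$ for which the following holds. Let $r\ge2$, $\epsilon\le1/64$, $K\ge\gamma^{-3/2}$, $m\ge1$ and $T<c\,F(r,\gamma)\ln(1/\epsilon)$. Let $\X$ be a sufficiently large finite set. For every booster of depth $r$ with $m$ examples and $T$ calls, there are a target $f:\X\to\Y$ and a $\gamma$-BRG learner for $\{f\}$ against which
\[
\Pr\big[\err_\D(\bar H)>\epsilon\big]\ge3/4 .
\]
Here $\D$ is uniform on $\X$ and labeled by $f$. The learner's sample size $m_0(\delta)=\tilde O(\gamma^{-4})$ depends only on $\gamma$ and $\delta$.\footnote{Here $\tilde O$ hides factors polylogarithmic in $1/\gamma$ and $1/\delta$.}
\end{theorem}

We would like to answer a hint of depth $j$ at level $j$. However, a weak learner sees only the hint, and not how it was computed. We handle this by planting a few secret \emph{probes} in the domain, at which the learner gives blind answers. The values of a hint on the probes tell the learner how much that hint would leak at each level, had all earlier answers been blind.

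Concretely, let $N=|\X|$ and $\pi=1/(8m)$, and fix a chain and a number $\kappa>0$. Give every $x\in\X$ an independent state $\sigma_x$, and let $f(x)$ be the true label of $\sigma_x$. Independently mark each $x$ as a probe with probability $\pi$. The states and marks are built into Algorithm \ref{alg:learner}.

\begin{algorithm}[ht]
\caption{The hard weak learner}\label{alg:learner}
\begin{flushleft}
{\bf Given:} A sample $S'$ and a hint $\mu$.\\
{\bf Output:} A hypothesis $h:\X\to\Y$.
\end{flushleft}
\begin{algorithmic}[1]
\STATE If $S'$ contains a probe, return $f$.
\STATE Let $j\in[r]$ be the first level with $\hat\Lambda_j(\mu)\le2\kappa$, or $j=r$ if there is none, where
\[
\hat\Lambda_j(\mu)=\frac1{\pi N}\sum_{x\text{ is a probe}}\lambda_j(\mu(x),\sigma_x).
\]
\STATE Set $h(x)=f(x)$ at the points of $S'$.
\STATE At every other $x$, independently draw $h(x)$ from $Q_j(\cdot\mid\mu(x),\sigma_x)$ if $x$ is a probe, and from $P_j(\cdot\mid\mu(x),\sigma_x)$ otherwise. Return $h$.
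\end{algorithmic}
\end{algorithm}

\begin{lemma}[The learner is BRG]\label{lem:isbrg}
For every choice of states and marks, Algorithm \ref{alg:learner} is a $\gamma$-BRG learner for $\{f\}$ with $m_0(\delta)=\lceil\xi^{-1}\ln\frac3{\xi\delta}\rceil$, where $\xi=\gamma^4/(2\ln(3/\delta))$.
\end{lemma}

\begin{lemma}[Small leakage $\Rightarrow$ large error]\label{lem:reduction}
Fix $m$, $T$ and a chain with leakage at most $\kappa$, and let $N$ be sufficiently large. For every booster of depth $r$ with $m$ examples and $T$ calls, there is a choice of states and marks such that, against Algorithm \ref{alg:learner}, with probability at least $3/4$,
\[
\err_\D(\bar H)\ge\tfrac18\exp(-432\gamma^2\kappa T).
\]
\end{lemma}

\begin{proof}
By averaging, it suffices to prove the bound for random states and marks. We generate each random value $h_t(x)$ from its distribution using a private uniform variable $\omega_{t,x}$. Condition on the booster's coins, on the training points, and on the states, marks and variables $\omega_{t,x}$ of the training points. With probability at least $7/8$ no training point is a probe, and we assume this from now on. Line 1 of the learner then never applies. Let $\X'$ be the set of points outside the training set.

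\emph{Freezing the levels.} Different points of $\X'$ interact only through the choice of level in line 2. For $J=(j_1,\dots,j_T)\in[r]^T$, define the \emph{$J$-run} by forcing level $j_t$ in call $t$, with the same random variables. In the $J$-run, everything the booster sees is determined by the conditioning. Hence $\Pi_t$, $\phi_t$ and $\psi$ are fixed, and the points of $\X'$ evolve independently. Let $\mu_t^J$ and $\bar H^J$ denote the hints and the output of this run.

Define a distribution $\mathbb Q^J$ on tuples $(x,\sigma,a_1,\dots,a_T)$ as follows. Draw $x$ uniformly from $\X'$, draw an independent state $\sigma$, and for $t=1,\dots,T$ let
\[
L_t=\phi_t\big(x,(a_u)_{u\in\Pi_t}\big),\qquad a_t\sim Q_{j_t}(\cdot\mid L_t,\sigma).
\]
Define $\mathbb P^J$ in the same way with $P_{j_t}$ in place of $Q_{j_t}$. These describe the $J$-run at a probe and at a non-probe, respectively. Let $\Lambda^J_{t,j}=\E_{\mathbb Q^J}[\lambda_j(L_t,\sigma)]$, and let $E$ be the event $\psi(x,a_1,\dots,a_T)\ne y$.

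The statistic $\hat\Lambda_j(\mu^J_t)$ is a sum over $\X'$ of independent terms in $[0,n_1/(\pi N)]$, and its mean is $\frac{|\X'|}N\Lambda^J_{t,j}$. The contribution of the non-probes in $\X'$ to $\err_\D(\bar H^J)$ is a sum of independent terms in $[0,1/N]$, and its mean is $(1-\pi)\frac{|\X'|}N\mathbb P^J(E)$. Put $\zeta=\frac3{32}\exp(-432\gamma^2\kappa T)$. We have $|\X'|\ge N-m$, and the number of triples $(J,t,j)$ does not depend on $N$. So by Hoeffding's inequality and a union bound, once $N$ exceeds a threshold that does not depend on the booster, with probability at least $7/8$,
\begin{equation}\label{eq:good}
\big|\hat\Lambda_j(\mu^J_t)-\Lambda^J_{t,j}\big|\le\kappa
\quad\text{and}\quad
\err_\D(\bar H^J)\ge\tfrac78\,\mathbb P^J(E)-\zeta
\qquad\text{for all }J,t,j.
\end{equation}
Assume \eqref{eq:good}, and let $J$ be the sequence of levels chosen in the actual run. The actual run coincides with this $J$-run.

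\emph{Levels do not exceed depths.} We show by induction on $t$ that
\begin{equation}\label{eq:levels}
j_t\le d_t\qquad\text{and}\qquad\Lambda^J_{t,j_t}\le3\kappa .
\end{equation}
Let $d=d_t$. Every call $u$ on which $L_t$ depends, directly or indirectly, has $j_u\le d_u<d$. A blind answer at level $j$ depends on the state only through $A_1$ and $A_j$. Therefore, under $\mathbb Q^J$ and given $A_1,\dots,A_{d-1}$, the list $L_t$ is independent of the rest of the state. The definition of leakage gives $\Lambda^J_{t,d}\le\kappa$, and \eqref{eq:good} gives $\hat\Lambda_d(\mu_t)\le2\kappa$. Line 2 thus selects a level $j_t\le d$ with $\hat\Lambda_{j_t}(\mu_t)\le2\kappa$. A second use of \eqref{eq:good} proves \eqref{eq:levels}.

\emph{Change of measure.} By the chain rule, Lemma \ref{lem:answers} and \eqref{eq:levels},
\[
\KL(\mathbb Q^J\|\mathbb P^J)\le72\gamma^2\sum_{t=1}^T\Lambda^J_{t,j_t}\le216\gamma^2\kappa T.
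\]
Under $\mathbb Q^J$, the label $y$ is uniform on $A_r$ given all the other variables, so $\mathbb Q^J(E)\ge1/2$. The data processing inequality gives
\[
\KL(\mathbb Q^J\|\mathbb P^J)\ge\mathbb Q^J(E)\ln\frac1{\mathbb P^J(E)}-\ln2 .
\]
Hence $\mathbb P^J(E)\ge\frac14\exp(-432\gamma^2\kappa T)$, and the lemma follows from \eqref{eq:good}.
\end{proof}

It remains to choose the chain.

\begin{lemma}[Growth of the chain]\label{lem:growth}
Let $M\ge2$, $b_0=2$ and $b_{i+1}=b_i+\lceil\sqrt{Mb_i}\rceil$. For $r\ge2$ and $\tilde s=\max\{1,r-\log\log M\}$,
\[
b_{r-1}\Big(1+\sqrt{b_{r-1}/M}\Big)\le160\,\tilde s^{\,3}M^{1-2^{1-r}}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\theta=T\gamma^2/\ln(1/\epsilon)$. If some chain has leakage less than $1/(864\theta)$, then Lemma \ref{lem:reduction} gives error greater than $\sqrt\epsilon/8\ge\epsilon$, and Lemma \ref{lem:isbrg} completes the proof. We assume that no such chain exists, and show that $\theta=\Omega(\gamma^2F(r,\gamma))$. For small $c$, this contradicts the assumption on $T$.

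The chain $(2,\dots,2)$ has leakage at most $2$, so $\theta\ge1/1728$. Set $M=2\cdot10^6\,\theta\ge2$, and let $b_i$ and $\tilde s$ be as in Lemma \ref{lem:growth}. Suppose that
\begin{equation}\label{eq:fits}
b_{r-1}\Big(1+\sqrt{b_{r-1}/M}\Big)\le\frac1{200\gamma}.
\end{equation}
Then $n_j=b_{r-j}$ defines a chain. Indeed $n_1\le1/(200\gamma)$, and $\sqrt M\le b_1\le b_{r-1}$ gives $n_0\le3b_{r-1}^{3/2}\le K$. Moreover, for $i\le r-1$,
\[
\frac1{b_i}-\frac1{b_{i+1}}\ge\frac1{b_i}-\frac1{b_i+\sqrt{Mb_i}}=\frac1{b_i\big(1+\sqrt{b_i/M}\big)}\ge200\gamma .
\]
By Lemma \ref{lem:leak}, this chain has leakage at most $2240/M<1/(864\theta)$, contrary to our assumption. So \eqref{eq:fits} fails, and Lemma \ref{lem:growth} yields
\begin{equation}\label{eq:M}
1/\gamma\le2^{15}\,\tilde s^{\,3}M^{1-2^{1-r}}.
\end{equation}

In particular $\log(1/\gamma)\le(16+3\log\tilde s)\log M$. Taking logarithms again gives
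\[
\tilde s\le s+\log(16+3\log\tilde s)\le s+4+\tilde s/2,
\]
so $\tilde s\le10s$. Let $\alpha=1/(2^{r-1}-1)\le1$, so that $(1-2^{1-r})(1+\alpha)=1$ and $s^\alpha\le r^\alpha\le2$. Raising \eqref{eq:M} to the power $1+\alpha$ shows that $M=\Omega(s^{-3}\gamma^{-1-\alpha})$. Together with $\theta\ge1/1728$, this gives $\theta=\Omega(\gamma^2F(r,\gamma))$.
\end{proof}

\section{A matching booster}\label{sec:upper}

We now state the formal upper bound. As in \cite{BDMM23}, it makes no realizability assumption, and only requires that the calls actually made succeed.

\begin{theorem}[Boosting at depth $r$]\label{thm:upper}
For every $r\ge2$, $\epsilon\le1/2$ and $m_0\ge1$, there is a booster of depth $r$ with $T=O(F(r,\gamma)\ln(1/\epsilon))$ calls, each on $m_0$ examples drawn i.i.d.\ from a distribution over the training set, with the following guarantee. Let $\W$ be any learning rule and $\D$ any distribution over $\X\times\Y$. Let $S\sim\D^m$, where $m\ge2$ and
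\[
m\ge\frac{16\big(Tm_0\ln m+\ln(1/\delta)\big)}{\epsilon}.
\]
With probability at least $1-\delta$, if every returned hypothesis satisfies \eqref{eq:brg} for the distribution and hint of its call, then $\err_\D(\bar H)\le\epsilon$.
\end{theorem}

For a BRG learner and a realizable $\D$, take $m_0=m_0(\delta/T)$. Then all calls succeed with probability at least $1-\delta$.

Our booster uses \eqref{eq:brg} only when the hint covers the support of $p$. Its hints need not cover the whole training set. So Theorem \ref{thm:upper} does not apply under the further relaxation in \cite[Definition 4]{BDMM23}, which promises nothing for such hints. The lower bound applies to that relaxation too, as the hard learner satisfies Definition \ref{def:brg} for all hints.

The booster maintains a list function and shortens it in three phases. A step \emph{loses} an example if that example is covered before the step and not after it. In this section we assume that all calls satisfy \eqref{eq:brg}, and all loss parameters $\epsilon$ are at most $1/2$. For hints of size $k$, set
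\[
\eta=\frac{\gamma}{1/k+\gamma},\qquad B=\frac{\ln(1/\epsilon)}\eta .
\]
All three phases use Hedge \cite{FS97}, with examples that may sit out a call, as in \cite{FSSW97}.

\begin{lemma}[Counters]\label{lem:hedge}
Give each example $i$ in a set $I$ a counter $c_i=0$. In call $t$, take a $k$-list hint and a set $I_t\subseteq I$ of examples that it covers, and call $\W$ on the distribution $p_i\propto e^{\eta c_i}$ over $I_t$.\footnote{If $I_t$ is empty, use the uniform distribution over $S$. No guarantee is needed from such a call.} Then add $\frac1k+\frac\gamma2-\one[h_t(x_i)=y_i]$ to $c_i$ for each $i\in I_t$. After any number of calls, at most $\epsilon|I|$ counters are at least $B$.
\end{lemma}

The first phase is the recursive step of \cite{BDMM23}, with a sharper analysis for long lists.

\begin{lemma}[Shrinking]\label{lem:shrink}
Let $\nu$ be a $k$-list function, $k\ge2$, that covers a set $I$ of examples. Using $\lceil4(1/k+\gamma)\gamma^{-2}\ln(1/\epsilon)\rceil$ calls with hint $\nu$, one obtains lists of size less than $(1/k+\gamma/4)^{-1}$ that cover all but $\epsilon|I|$ examples of $I$.
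\end{lemma}

The second phase, Algorithm \ref{alg:halve}, exchanges depth for calls. It tests groups of $k$ candidates, and counts how far each candidate falls short of the votes that the true label should receive. The counters persist when the groups are rebuilt, so the evidence gathered while removing one label also counts against the others. The accounting is reminiscent of the frequent-elements algorithm of \cite{MG82}. The instructions for a point $x$ define the hints and the output at $x$. During training they are executed only on the training points.

\begin{algorithm}[ht]
\caption{Halving}\label{alg:halve}
\begin{flushleft}
{\bf Given:} Training data $S$, an $n$-list function $\nu$, parameters $k,\epsilon$.\\
{\bf Output:} An $(n/2)$-list function $C$.
\end{flushleft}
\begin{algorithmic}[1]
\STATE Set $\tau=\lceil2(B+1)/(k\gamma)\rceil$. For all $x$, set $C(x)=\nu(x)$ and $Z(x,\ell)=0$ for $\ell\in\nu(x)$.
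\FOR{$3k$ rounds}
\STATE Declare $x$ \emph{open} for this round if $|C(x)|>n/2$. For open $x$, split the first $n/2$ labels of $C(x)$ into groups $\mu^1(x),\dots,\mu^{n/(2k)}(x)$ of size $k$. For other $x$, set every $\mu^g(x)=\{1\}$.
\FOR{$g=1,\dots,n/(2k)$}
\FOR{$\tau$ calls}
\STATE Declare $x$ \emph{live} for this call if it is open and $\mu^g(x)\subseteq C(x)$.
\STATE Get $h$ from $\W$ with hint $\mu^g$, using weights $e^{\eta Z(x_i,y_i)}$ on the examples with $x_i$ live and $y_i\in\mu^g(x_i)$.
\STATE For all live $x$ and $\ell\in\mu^g(x)$, add $\frac1k+\frac\gamma2-\one[h(x)=\ell]$ to $Z(x,\ell)$, and remove $\ell$ from $C(x)$ if $Z(x,\ell)\ge B$.
\ENDFOR
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Halving]\label{lem:halve}
Let $n,k$ be powers of two with $2\le k\le\min\{n/2,1/\gamma\}$. Algorithm \ref{alg:halve} outputs an $(n/2)$-list function and loses at most $\epsilon m$ examples. It adds at most $3k$ to the depth and makes $O\big(\frac{n}{k^2\gamma^2}\ln\frac1\epsilon\big)$ calls.
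\end{lemma}

The third phase selects a single label using hints of size two.

\begin{lemma}[Tournament]\label{lem:tournament}
Let $n\ge2$ be a power of two and let $R\ge1$. An $n$-list function can be turned into a classifier while losing at most $\epsilon m$ examples, adding at most $R$ to the depth, and making $O\big(n^{1+1/(2^R-1)}\gamma^{-2}\ln\frac1\epsilon\big)$ calls. The implied constant is universal.
\end{lemma}

The last lemma also gives the optimal cost when hints may not depend on earlier hypotheses. In that case nothing beats training one binary classifier for each pair of labels, up to a constant factor.

\begin{corollary}[Depth one]\label{cor:one}
For $\gamma\le1/1200$ and $\epsilon\le1/64$, the optimal number of calls at depth $1$, in the sense of Theorems \ref{thm:lower} and \ref{thm:upper}, is $\Theta(K^2\gamma^{-2}\ln(1/\epsilon))$.
\end{corollary}

\section{Generalization via compression}\label{sec:compression}

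We now assemble the three phases. As in \cite{BDMM23}, we pass from training error to true error by a sample compression argument \cite{LW86}.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Start from the list function $\nu\equiv\Y$. Each phase will lose at most $\epsilon'm$ examples, where $\epsilon'=\epsilon/12$.

If $s<26$, apply Lemma \ref{lem:shrink} once to get lists of size less than $4/\gamma$. Then apply Lemma \ref{lem:tournament} with $n\le8/\gamma$ and $R=r-1$. This has depth $r$ and makes $O(F(r,\gamma)\ln(1/\epsilon))$ calls.

Now suppose that $s\ge26$. Let $w$ be the largest power of two that is at most $\min\{s/26,\gamma^{-1/3}\}$. Let $n$ be the smallest power of two that is at least $4/(w\gamma)$. Note that $n\ge4w^2$.

\emph{Phase 1.} While the bound $k$ on the list size exceeds $n$, apply Lemma \ref{lem:shrink} with loss $\epsilon'/w$. Each application increases $1/k$ by at least $\gamma/4$, so there are at most $w$ of them. Each has $1/k\le w\gamma/4$. Since $w^3\le1/\gamma$, the number of calls is
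\[
O\big(w^2\gamma^{-1}\ln(w/\epsilon')\big)=O\big(\gamma^{-2}\ln(1/\epsilon)\big).
\]

\emph{Phase 2.} For $0\le i<2\log w$, apply Lemma \ref{lem:halve} with parameters
\[
n_i=n2^{-i},\qquad k_i=\min\big\{n_i/2,\ w2^{-\lfloor i/4\rfloor}\big\},\qquad\epsilon_i=\frac{\epsilon'}3\Big(2^{-i}+\frac1{n_i}\Big).
\]
In this range $n_i\ge8$ and $\lfloor i/4\rfloor\le\log w-1$. Hence $2\le k_i\le w\le1/\gamma$ and $\sum_i\epsilon_i\le\epsilon'$. The added depth is at most $\sum_i3k_i\le24w$. Since $n_i/k_i^2\le4/n_i+2^{-i/2}n/w^2$, the number of calls is at most a constant times
\[
\frac1{\gamma^2}\sum_i\Big(\frac1{n_i}\ln\frac{3n_i}{\epsilon'}+\frac n{w^2}\,2^{-i/2}\ln\frac{3\cdot2^i}{\epsilon'}\Big)
=O\Big(\Big(1+\frac n{w^2}\Big)\frac{\ln(1/\epsilon)}{\gamma^2}\Big).
\]

\emph{Phase 3.} The lists now have size at most $n/w^2\le8/(w^3\gamma)$. Apply Lemma \ref{lem:tournament} with $R=\lceil\log\log(1/\gamma)\rceil$. Since $(8/\gamma)^{1/(2^R-1)}=O(1)$, this takes $O((w\gamma)^{-3}\ln(1/\epsilon))$ calls.

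The total depth is at most $25w+R\le26w+\log\log(1/\gamma)\le r$. The total number of calls is $O((\gamma^{-2}+(w\gamma)^{-3})\ln(1/\epsilon))$, which is $O(F(r,\gamma)\ln(1/\epsilon))$ by the choice of $w$.

\emph{Generalization.} In both cases, if all calls succeed then $\bar H$ errs on at most $\epsilon m/4$ training examples. Fix the coins of $\W$ in advance. The hints and the output are fixed functions of the earlier hypotheses, since the training set is used only to choose which examples are passed to $\W$. Thus $\bar H$ is determined by a sequence of $Tm_0$ training examples.

Fix a sequence of $Tm_0$ indices, and condition on the examples at those indices. The remaining $m'\ge m/2$ examples are i.i.d.\ from $\D$. If the predictor determined by the sequence has error greater than $\epsilon$, then by a Chernoff bound it makes at most $\epsilon m/4\le\epsilon m'/2$ mistakes on them with probability at most $e^{-\epsilon m/16}$. A union bound over index sequences gives failure probability at most $m^{Tm_0}e^{-\epsilon m/16}\le\delta$.
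\end{proof}

\appendix

\section{Missing proofs of Section \ref{sec:warmup}}

\begin{proof}[Proof of Lemma \ref{lem:answers}]
The branch that is uniform on $A_1$ contributes $\gamma/n_1\ge\gamma^2$ to the probability of $y$. This proves the first bound when $y\notin L$.

Suppose that $y\in L$. We claim that the other branch, when taken, returns $y$ with probability at least $1/k+3\gamma$. If $u=1$, it returns $y$ surely. If $u\ge2$ and $L$ is not tight, the probability is $1/u\ge1/v+3\gamma$. If $L$ is tight, it is $1/u+6\gamma(1-1/u)\ge1/u+3\gamma$. The claim follows as $u\le v\le k$. Since $1/k+3\gamma\le1$, we get
\[
P_j(y\mid L,\sigma)\ge(1-\gamma)(1/k+3\gamma)\ge1/k+2\gamma\ge1/k+\gamma+\gamma^2.
\]

For the second bound, the two distributions are equal if $\lambda_j(L,\sigma)=0$. Otherwise, let $V=(1-6\gamma)U+6\gamma\delta_y$. By convexity, and since the KL divergence is at most the $\chi^2$ divergence,
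\[
\KL(Q_j\|P_j)\le\KL(U\|V)\le\sum_{\ell\in L\cap A_j}\frac{(U(\ell)-V(\ell))^2}{V(\ell)}\le\frac u{1-6\gamma}\cdot36\gamma^2\Big(1-\frac1u\Big)\le72\gamma^2u.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:leak}]
Write $n=n_{j-1}$ and $n'=n_j$, and fix $L$ and $A_1,\dots,A_{j-1}$. We may assume that $v\ge2$, as otherwise $L$ is not tight. By symmetry, $y$ is uniform in $A_{j-1}$. Given $y$, the set $A_j\setminus\{y\}$ is a uniform $(n'-1)$-subset of $A_{j-1}\setminus\{y\}$. Since $u\le v$,
\[
\E[\lambda_j]\le\frac{v^2}n\,q,\qquad\text{where }q=\Pr[L\text{ is tight}\mid y\in L].
\]

\emph{Case 1: $n\ge16n'$.} If $u\le v/2$, then $1/u-1/v\ge1/(2u)\ge1/(2n')\ge3\gamma$, so $L$ is not tight. Tightness therefore requires that at least $i=\lfloor v/2\rfloor\ge1$ of the $v-1\le2i$ other labels of $L\cap A_{j-1}$ lie in $A_j$. With $\rho=n'/n\le1/16$, a union bound gives $q\le\binom{v-1}i\rho^i\le(4\rho)^i$. Hence
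\[
\E[\lambda_j]\le\frac{4\rho}n\,(2i+1)^2\,4^{1-i}\le\frac{36n'}{n^2}\le\frac{36n'}{(n-n')^2}.
\]

\emph{Case 2: $n<16n'$.} Let $\beta=(n-n')/n$. Then $\beta=n'(1/n'-1/n)\ge200\gamma n'\ge12\gamma n$. If $L$ is tight, then $v-u<3\gamma uv\le3\gamma nv\le\beta v/4$. Given $y\in L$, the variable $v-u$ is hypergeometric with mean
\[
(v-1)\frac{n-n'}{n-1}\ge\frac{\beta v}2 .
\]
A hypergeometric variable with mean $a$ is at most $a/2$ with probability at most $e^{-a/8}$. This is the Chernoff bound, which holds without replacement by \cite[Theorem 4]{Hoe63}. Thus $q\le e^{-\beta v/16}$. Finally, $v^2e^{-\beta v/16}\le(32/(e\beta))^2\le140/\beta^2$, so
\[
\E[\lambda_j]\le\frac{140}{\beta^2n}=\frac{140n}{(n-n')^2}\le\frac{2240n'}{(n-n')^2}.\qedhere
\]
\end{proof}

\section{Missing proofs of Section \ref{sec:lower}}

\begin{proof}[Proof of Lemma \ref{lem:isbrg}]
Fix a distribution $p$ labeled by $f$ and a $k$-list function $\mu$. The sample $S'$ misses any given set of mass at least $\xi$ with probability at most $e^{-\xi m_0}\le\xi\delta/3$. There are at most $1/\xi$ points of mass at least $\xi$. So with probability at least $1-2\delta/3$, the sample contains all of these points, and also contains a probe if the probes have total mass at least $\xi$. Fix such a sample.

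If it contains a probe, then $h=f$ satisfies \eqref{eq:brg}. Otherwise, the probes have mass less than $\xi$. At every non-probe $x$,
\[
\Pr[h(x)=f(x)]\ge(1/k+\gamma)\one[f(x)\in\mu(x)]+\gamma^2 .
\]
This is Lemma \ref{lem:answers} for points outside $S'$. For points of $S'$ it holds because the right-hand side is at most $1$. So the expected accuracy of $h$ exceeds the right-hand side of \eqref{eq:brg} by at least $\gamma^2-\xi\ge\gamma^2/2$. The values of $h$ outside $S'$ are independent, and $\sum_{x\notin S'}p(x)^2\le\xi$. By Hoeffding's inequality, \eqref{eq:brg} fails with probability at most $\exp(-\gamma^4/(2\xi))=\delta/3$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:growth}]
Let $z_i=b_i/M$ and $q_i=M^{-2^{-i}}$. Since $\lceil t\rceil\le2t$ for $t\ge1$, we have $z_{i+1}\le z_i+2\sqrt{z_i}$, and hence $\sqrt{z_{i+1}}\le\sqrt{z_i}+1$. Let $i_0=\lfloor\log\log M\rfloor$, so that $q_i\le1/2$ exactly when $i\le i_0$.

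For $i\le i_0$ we have $z_i\le16q_i\le8$. Indeed $z_0=2q_0$, and for $i<i_0$ induction gives $z_{i+1}\le16q_{i+1}^2+8q_{i+1}\le16q_{i+1}$. If $r-1>i_0$, then $q_{r-1}>1/2$ and
\[
\sqrt{z_{r-1}}\le\sqrt8+r-1-i_0\le3+r-\log\log M\le4\tilde s .
\]
Whether or not $r-1>i_0$, we thus have $\sqrt{z_{r-1}}\le4\tilde s$ and $z_{r-1}\le32\tilde s^{\,2}q_{r-1}$. Therefore $Mz_{r-1}(1+\sqrt{z_{r-1}})\le160\,\tilde s^{\,3}Mq_{r-1}$, as claimed.
\end{proof}

\section{Missing proofs of Section \ref{sec:upper}}

\begin{proof}[Proof of Lemma \ref{lem:hedge}]
We show that $\sum_{i\in I}e^{\eta c_i}$ never increases. Suppose that $I_t\ne\emptyset$. By \eqref{eq:brg}, the hypothesis $h_t$ has accuracy at least $1/k+\gamma$ under $p$. Using $1-e^{-\eta}\ge\eta-\eta^2/2$, the call multiplies the total weight of $I_t$ by at most
\[
e^{\eta(1/k+\gamma/2)}\Big(1-(1-e^{-\eta})\Big(\frac1k+\gamma\Big)\Big)
\le\exp\Big(-\frac{\eta\gamma}2+\frac{\eta^2}2\Big(\frac1k+\gamma\Big)\Big)=1 .
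\]
The other weights do not change. So the sum stays at most $|I|$, and every counter that is at least $B$ contributes at least $1/\epsilon$ to it.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:shrink}]
Make $\tau=\lceil4B/\gamma\rceil$ calls as in Lemma \ref{lem:hedge}, with hint $\nu$ and $I_t=I$. At each $x$, keep the labels that receive more than $(1/k+\gamma/4)\tau$ of the $\tau$ votes. There are fewer than $(1/k+\gamma/4)^{-1}$ of them. If $c_i<B$ at the end, then $y_i$ received more than $(1/k+\gamma/2)\tau-B\ge(1/k+\gamma/4)\tau$ votes at $x_i$, so it is kept.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:halve}]
All hints of a round are fixed at its start, so each round adds at most one to the depth. Call the $\tau$ calls with a given hint a \emph{batch}. There are $3k\cdot n/(2k)=3n/2$ batches. Since $k\gamma\le1$, we have $B\le2\ln(1/\epsilon)/(k\gamma)$, so $\tau=O(\ln(1/\epsilon)/(k\gamma)^2)$. This gives the number of calls.

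For the examples covered by $\nu$, the values $c_i=Z(x_i,y_i)$ evolve as in Lemma \ref{lem:hedge}. Once a label is removed, its counter never changes again and stays at least $B$. Hence at most $\epsilon m$ examples are lost.

It remains to bound the list size at an arbitrary $x\in\X$. Let $\Phi=\sum_{\ell\in\nu(x)}Z(x,\ell)$, including the removed labels. A counter is updated only while it is below $B$, and it increases by at most $1$ at a time. So $\Phi<n(B+1)$ throughout. A call in which $x$ is live updates $k$ counters, and at most one of these labels receives the vote. Such a call increases $\Phi$ by at least $k(1/k+\gamma/2)-1=k\gamma/2$. Other calls leave $\Phi$ unchanged.

Suppose that $|C(x)|>n/2$ at the end. Then $x$ was open in every round, and fewer than $n/2$ batches removed a label from $C(x)$. In each of the remaining batches, of which there are more than $n$, the point $x$ was live in all $\tau$ calls. Each of these increased $\Phi$ by at least $\tau k\gamma/2\ge B+1$. This contradicts $\Phi<n(B+1)$.
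\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tournament}]
Pad each list to a sequence of exactly $n$ entries. We play a knockout tournament on the entries, whose $\log n$ stages are grouped into blocks. Let $G\ge2$ be the smallest power of two that is at least $n^{1/(2^R-1)}$, and let $g_j=2G^{2^{j-1}}$. Block $j$ consists of the next $\log g_j$ stages, or of all remaining stages if there are fewer. Since $\prod_{j\le R}g_j\ge G^{2^R-1}\ge n$, there are at most $R$ blocks.

Let $\nu_j(x)$ be the sequence of $n_j$ entries that enter block $j$. In stage $i$ of the block, $\nu_j(x)$ is divided into intervals of length $2^i$, and in each interval the winner of the left half meets the winner of the right half. The number of pairs of positions $(u,v)$ that can meet in this stage is $(n_j/2^i)4^{i-1}=n_j2^{i-2}$.

Assign each example that is still covered to the pair of positions in the first match of this stage in which its true label plays. For each possible pair $(u,v)$, apply Lemma \ref{lem:shrink} with $k=2$ and hint $x\mapsto\{\nu_j(x)_u,\nu_j(x)_v\}$ to the examples assigned to that pair. The result gives at most one label per point. When $u$ and $v$ meet at $x$, let $v$ win if the result at $x$ is $\nu_j(x)_v$, and let $u$ win otherwise. If the result is the true label of an assigned example, then the winner carries that label.

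The assigned sets are disjoint. So a stage run with loss parameter $\epsilon_0$ loses at most $\epsilon_0m$ examples, and makes $O(\gamma^{-2}\ln(1/\epsilon_0))$ calls per pair. The hints of block $j$ depend only on $\nu_j$, since earlier stages of the block affect only the assignment of examples. Hence each block adds at most one to the depth.

Finally, $g_{j+1}=g_j^2/2$, and $n_{j+1}=n_j/g_j$ whenever block $j+1$ exists. So $n_jg_j=4nG\,2^{-j}$. Index the stages of block $j$ by $a=\log g_j-i\ge0$. Stage $(j,a)$ has $nG\,2^{-j-a}$ pairs, and we give it loss parameter $\epsilon\,2^{-j-a-1}$. These parameters sum to at most $\epsilon$. The number of calls is at most a constant times
\[
\frac{nG}{\gamma^2}\sum_{j\ge1,\ a\ge0}2^{-j-a}\ln\frac{2^{j+a+1}}\epsilon=O\Big(\frac{nG}{\gamma^2}\ln\frac1\epsilon\Big).
\]
The lemma follows since $G\le2n^{1/(2^R-1)}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:one}]
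For the upper bound, apply Lemma \ref{lem:tournament} to $\nu\equiv\Y$ with $n\le2K$, $R=1$ and loss $\epsilon/4$, and use the compression argument of Section \ref{sec:compression}. For the lower bound, consider the chain $(n_0,n_1)=(K,2)$. If $K=2$, its leakage is at most $2$. If $K\ge3$, then $1/2-1/K\ge200\gamma$, so by Lemma \ref{lem:leak} its leakage is at most $4480/(K-2)^2$. In both cases we may take $\kappa=O(1/K^2)$. By Lemmas \ref{lem:isbrg} and \ref{lem:reduction}, a booster with $T<\ln(1/\epsilon)/(864\gamma^2\kappa)$ calls has error greater than $\epsilon$ with probability at least $3/4$.
\end{proof}

\end{document}
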